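# THE COST OF ATTAINING CONVERGENCE RATES IN REGULARIZATION WITH SPARSITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the standard source condition, regularization of a linear ill-posed equation with an $\ell_p$ penalty, $1<p<2$, converges with the rate $O(\sqrt\delta)$. This paper determines how many applications of the operator and its adjoint are needed to attain that rate. We associate with each operator $G$ a sequence $s_k(G)$ of weighted singular values. If this sequence satisfies a doubling condition, then the best worst-case error of a deterministic method with $k$ applications, over all operators dominated by $G$, has the exact order $\sqrt\delta+s_k(G)/k$. It is attained by a subspace iteration, with exactly solved subproblems, that needs no knowledge of $G$. For operators bounded on $\ell_2$, the optimal cost is of order $\delta^{-2/(q+2)}$, $q=p/(p-1)$, whereas the known bound for accelerated gradient methods is $\delta^{-1/2}$. Exact exponents are also found for operators bounded on $\ell_r$, $p\le r\le2$. For operators dominated by a diagonal with power decay, they are found under all Hölder variational source conditions.

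**Key words.** ill-posed problem, regularization, sparsity, source condition, conjugate gradients, complexity

**AMS subject classifications.** 47A52, 65J20, 65Y20

## 1. Introduction.

We study the equation
$$Au=y,\qquad A:\ell_p\to\ell_2, \tag{1.1}$$
where $A$ is linear and bounded, $1<p<2$, and the data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$. The unknown is the coefficient sequence of a function, and the penalty $f(u)=\frac1p\|u\|_p^p$ favors sequences with few large entries. Weighted spaces, and hence wavelet Besov penalties, are included, since $u\mapsto(\omega_i^{1/p}u_i)$ maps $\ell_{p,\omega}$ isometrically onto $\ell_p$.

Ramlau and Resmerita [18] considered solutions $\bar u$ that satisfy one of the source conditions
$$\text{(SC)}\quad f'(\bar u)=A^*v,\qquad\qquad \text{(SC I)}\quad f'(\bar u)=A^*A\hat v .$$
They showed that Tikhonov regularization then converges in $\ell_p$ with the rates $O(\delta^{1/2})$ and $O(\delta^{p/(p+1)})$, respectively. They also noticed that (SC) forces additional decay of $\bar u$ when $A$ is defined on a larger space than $\ell_p$ [18, Proposition 5.1]. In their experiments the obstacle to realizing the rates was computational: iterative thresholding [2] became very slow for small $\delta$, and Newton's method failed. The theory of rates has since been refined considerably; see, e.g., [5, 10, 14]. We ask what the rates cost, measured in applications of $A$ and $A^*$.

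For $p=2$ the answer is classical. Under (SC), conjugate gradients reach the accuracy $O(\sqrt\delta)$ in $O(\delta^{-1/2})$ steps, and in $O(\delta^{-1/(2+2\nu)})$ steps if the singular values are $O(k^{-\nu})$; see [3, Chapter 7], and [16] for lower bounds. The proofs rest on spectral theory. For nonquadratic penalties, the best bound under (SC) that we know of is $O(\delta^{-1/2})$. It holds for accelerated dual gradient methods [8, 13] and does not improve with the smoothing properties of $A$. Subspace and Krylov type methods for $\ell_p$ perform well in practice [1, 7, 19], but we are not aware of a counterpart of the Hilbert space theory for them.

This paper gives such a counterpart. Let $s_k(G)$ be the largest $k$th singular value of $G\,\mathrm{diag}(|u|^{1-p/2})$ among all $u$ that satisfy (SC) for $G$ with $\|v\|\le1$. Assume that $0<s_k(G)\le Ks_{2k}(G)$ for all $k$. Consider all operators with $\|Au\|\le\|Gu\|$, and all solutions that satisfy (SC) with $\|v\|\le 1$. We prove that the smallest worst-case error attainable with $k$ applications has the exact order
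$$\sqrt\delta+\frac{s_k(G)}{k}. \tag{1.2}$$
One iteration, which uses only $p$, $y^\delta$ and $\delta$, attains (1.2) for all $G$.

For $G=\mathrm{diag}(i^{-\nu})$, $\nu\ge0$, and $q=p/(p-1)$, it follows that the optimal cost of the rate $\sqrt\delta$ has the order
$$\delta^{-1/\tau},\qquad \tau=1+q\left(\nu+\tfrac12\right). \tag{1.3}$$
Thus the exponent $1/2$ is never optimal for operators bounded on $\ell_2$, even noncompact ones, and the optimal exponent tends to zero as $p\to1$. We extend (1.3) to all Hölder variational source conditions. Under (SC), we also find the exact exponent for operators bounded on $\ell_r$, $p\le r\le 2$.

For $\delta=0$ the iteration is the sequential subspace method of Schöpfer, Schuster and Louis [19] with expanding search spaces. For $\delta>0$ it is a projected form of the residual method [6]. What is new is its analysis. A whole block of iterates turns out to lie in one weighted Hilbert space, whose weights are close to those determined by $\bar u$. On this space a determinant inequality replaces spectral theory. Determinants have been used similarly for linear Krylov methods [15]. We also use residual smoothing [20], the dyadic argument of Rademacher and Menshov, and, for the lower bounds, Nemirovsky's adaptive choice of hidden bases [16].

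The closest recent work lies in optimization. Karmarkar, O'Carroll and Sidford [9] use local norms to solve $\ell_2$–$\ell_1$ matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. The papers [11, 12] improve the rate $k^{-2}$ for smooth minimization over $\ell_p$ balls when smoothness is measured in a weaker norm. These results concern duality gaps or function values and involve no source condition. In our setting the source condition itself determines the singular values that govern the cost.

Three restrictions apply throughout. Only applications of $A$ and $A^*$ are counted, and the subproblems are solved exactly. The lower bounds concern deterministic methods. They refer to classes of operators, since a single known operator need not be queried at all.

Section 2 introduces the notation and the iteration. The error estimates are proved in Section 3 and the matching lower bounds in Section 4. Section 5 evaluates the exponents, Section 6 treats the Tikhonov functional, and Section 7 returns to the convolution problem of [18].

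## 2. Notation and assumptions.

All spaces are real, and $\|\cdot\|$ denotes the $\ell_2$ norm or an operator norm. Products, powers and inequalities of sequences are understood componentwise. We write $a\asymp b$ if $a/b$ lies between two positive constants. Fix $\kappa\in(0,1]$ and put
$$\theta=\frac2p-1,\qquad \gamma=\frac{1-\kappa/p}{1-\kappa/2}.$$
Both numbers lie in $(0,1)$. The inverse of $f'$ is $U(\xi)=|\xi|^{q-1}\operatorname{sgn}\xi$, and
$$|U(\xi)|^{1-p/2}=|\xi|^{q/2-1}.$$

Let $D(u,u')=f(u)-f(u')-\langle f'(u'),u-u'\rangle$ be the Bregman distance, and let $c_p=2/(p-1)$. Since $|t|^{p-2}$ decreases in $|t|$, Taylor's formula gives, with $0/0=0$,
$$\|m^{p/2-1}(u-u')\|^2\le c_pD(u,u')\qquad\text{if } m\ge\max(|u|,|u'|). \tag{2.1}$$
Take $m=\max(|u|,|u'|)$. The inequality $a^{p/2}-b^{p/2}\le a^{p/2-1}(a-b)$ for $0\le b\le a$ and Hölder's inequality then yield
$$\big\||u|^{p/2}-|u'|^{p/2}\big\|^2\le c_pD(u,u'),\qquad \|u-u'\|_p^2\le c_p\big(\|u\|_p^p+\|u'\|_p^p\big)^\theta D(u,u'). \tag{2.2}$$

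**Source sets.** Let $\mathcal M_\kappa(A)$ be the set of all $\bar u$ that satisfy the variational source condition
$$f(\bar u)-f(u)\le\|A(u-\bar u)\|^\kappa\qquad\text{for all }u\in\ell_p; \tag{2.3}$$
cf. [5, 10, 14]. For $\kappa=1$ this is equivalent to (SC) with $\|v\|\le1$. One direction is convexity. For the other, differentiate to get $|\langle f'(\bar u),h\rangle|\le\|Ah\|$ and apply the Riesz theorem.

If (2.3) holds with a factor $c$ on the right, then $c^{-1/(p-\kappa)}\bar u\in\mathcal M_\kappa(A)$. The normalization is therefore no restriction. Taking $u=0$ in (2.3) shows that
$$f(\bar u)\le C\|A\|^{\kappa/(1-\kappa/p)}. \tag{2.4}$$

**Singular values.** For a bounded operator $T$ between Hilbert spaces, let
$$\sigma_k(T)=\sup_{\dim F=k}\ \min_{z\in F,\ \|z\|=1}\|Tz\| .$$
We use the following standard facts [17]:

- $\sigma_k(T)=\sigma_k(T^*)$ and $\sigma_{i+j-1}(S+T)\le\sigma_i(S)+\sigma_j(T)$;
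- $k\sigma_k(T)^2$ is at most the squared Hilbert–Schmidt norm of $T$;
- $T$ multiplies $k$-dimensional volumes by at most $\sigma_1(T)\cdots\sigma_k(T)$.

For $u\in\ell_p$, let $\sigma_k(A;u)$ be the $k$th singular value of the operator $x\mapsto A(|u|^{1-p/2}x)$ on $\ell_2$. Its adjoint is $z\mapsto|u|^{1-p/2}A^*z$. Define
$$s_k(A)=\sup_{u\in\mathcal M_\kappa(A)}\sigma_k(A;u),\qquad b_k(A)=\sup_{\dim F=k}\ \min_{z\in F,\ \|z\|=1}\|A^*z\|_q .$$
Hölder's inequality gives
$$\sigma_k(A;u)\le\|u\|_p^{1-p/2}\,b_k(A). \tag{2.5}$$
If $|u|^{1-p/2}\le c\,(|u'|^{1-p/2}+|u''|^{1-p/2})$, then
$$\sigma_{2k-1}(A;u)\le c\,\big(\sigma_k(A;u')+\sigma_k(A;u'')\big). \tag{2.6}$$

We write $A\preceq G$, and say that $G$ *dominates* $A$, if $\|Au\|\le\|Gu\|$ for all $u$. In this case $\mathcal M_\kappa(A)\subset\mathcal M_\kappa(G)$ and $s_k(A)\le s_k(G)$.

A positive nonincreasing sequence $(a_k)$ is *regular* if $a_k\le Ka_{2k}$ for some $K$ and all $k$. Then $a_i\le K(k/i)^{\log_2K}a_k$ for $i\le k$. Since $k!\ge(k/e)^k$, it follows that
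$$\Big(\prod_{i=1}^ka_{\lceil i/2\rceil}\Big)^{1/k}\le C(K)\,a_k. \tag{2.7}$$

**Cost.** A *method with $k$ evaluations* is a deterministic procedure that knows $p,\kappa,G,\delta$ and $y^\delta$. It applies $A$ or $A^*$ to at most $k$ adaptively chosen vectors and returns an element $u\in\ell_p$. All other operations are free. Let $\mathrm{err}_\kappa(G,k,\delta)$ be the infimum, over all such methods, of
$$\sup\big\{\|u-\bar u\|_p:\ A\preceq G,\ \ \bar u\in\mathcal M_\kappa(A),\ \ \|y^\delta-A\bar u\|\le\delta\big\}.$$

**The iteration.** Put $W_0=\{0\}$, and let $P_j$ be the orthogonal projection onto $W_j\subset\ell_2$. For $j=0,1,\dots$, set
$$u_j=\operatorname{argmin}\{f(u):\ \|P_j(Au-y^\delta)\|\le\delta\}, \tag{2.8}$$
$$g_j=Au_j-y^\delta,\qquad r_j=g_j-P_jg_j,\qquad W_{j+1}=W_j+\mathbb Rg_j. \tag{2.9}$$
The feasible set in (2.8) is closed, convex and contains $\bar u$, so $u_j$ exists and is unique. Problem (2.8) involves $A$ only through $A^*r_0,\dots,A^*r_{j-1}$, and its dual is a convex problem in at most $j$ variables. Since $u_0=0$, computing $u_k$ takes at most $2k-1$ evaluations.

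The vectors $r_j$ are mutually orthogonal. We define
$$\rho_{n,k}=\Big(\sum_{j=n+1}^{n+k}\|r_j\|^{-2}\Big)^{-1/2},$$
with $\rho_{n,k}=0$ if one of these $r_j$ vanishes.

## 3. Error estimation.

In this section constants depend only on $p$, $\kappa$ and the regularity constant $K$. We first compare the two sequences $b_k$ and $s_k$.

LEMMA 3.1. *For every $A$ and $k$ one has $b_k(A)^{2/\gamma}\le(q-1)\,s_k(A)^2$.*

*Proof.* Let $\dim F=k$. Let the minimum $b$ of $\|A^*z\|_q$ on the unit sphere of $F$ be attained at $v$, and assume $b>0$. The function $\frac1q(\|A^*z\|_q^q-b^q\|z\|^q)$ is nonnegative on $F$ and vanishes at $v$. It is twice differentiable because $q>2$. Its Hessian at $v$ is therefore positive semidefinite, which gives
$$(q-1)\,\big\||A^*v|^{q/2-1}A^*z\big\|^2\ge b^q\|z\|^2,\qquad z\in F .$$

Put $u=U(RA^*v)$ with $R=b^{-(1-\kappa)/(1-\kappa/p)}$. Then $R^\kappa(Rb)^{q(1-\kappa)}=1$. For any $u'$ and $t=\|A(u'-u)\|$, nonnegativity and convexity of $f$ give
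$$f(u)-f(u')\le\min\{(Rb)^q,\ Rt\}\le t^\kappa .$$
Hence $u\in\mathcal M_\kappa(A)$, and $(q-1)\sigma_k(A;u)^2\ge R^{q-2}b^q=b^{2/\gamma}$. ☐

The next lemma takes the place of spectral theory. It uses only (2.9), and not the definition of the $u_j$.

LEMMA 3.2. *Let $(u_j)$ be any sequence in $\ell_p$, and define $g_j,r_j,W_j$ by (2.9). Let $m\in\ell_p$ satisfy $m\ge|u_j|$ for $n\le j\le n+k$, and put $\Delta=\sum_{j=n+1}^{n+k}D(u_j,u_{j-1})$. Then*
$$\rho_{n,k}\le\frac{\sqrt{c_p\Delta}}{k}\Big(\prod_{i=1}^k\sigma_i(A;m)\Big)^{1/k}.$$

*Proof.* We may assume that $\rho_{n,k}>0$. Let $Tx=A(m^{1-p/2}x)$ and $x_j=m^{p/2-1}(u_j-u_{j-1})$ for $n<j\le n+k$. By (2.1), $\sum\|x_j\|^2\le c_p\Delta$.

We have $Tx_j=g_j-g_{j-1}$. Thus $Tx_i\in W_j$ for $i<j$, while $\operatorname{dist}(Tx_j,W_j)=\|r_j\|$. The parallelepiped spanned by the vectors $Tx_j$ therefore has volume at least $\prod\|r_j\|$. Consequently,
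$$\prod_j\|r_j\|\le\prod_{i=1}^k\sigma_i(T)\prod_j\|x_j\|\le\Big(\frac{c_p\Delta}{k}\Big)^{k/2}\prod_{i=1}^k\sigma_i(T).$$
The inequality of arithmetic and geometric means gives $\rho_{n,k}\le k^{-1/2}\big(\prod\|r_j\|\big)^{1/k}$, and the claim follows. ☐

We now construct a weight $m$ that is close to the one given by the solution.

PROPOSITION 3.3. *In the situation of Lemma 3.2, suppose that there are $u_*\in\ell_p$ and numbers $t_0\le t_1\le\dots\le t_*$ with*
$$D(u_l,u_j)\le t_l-t_j\quad(j<l),\qquad D(u_*,u_j)\le E_j:=t_*-t_j. \tag{3.1}$$
*Let $(a_k)$ be regular with $a_k\ge\max\{s_k(A),\sigma_k(A;u_*)\}$, and put $\varepsilon_k=(a_k/k)^{2\kappa/(2-\kappa)}$. Then, for all $n\ge0$ and $k\ge1$,*
$$\rho_{n,k}\le C\big(\varepsilon_k^{1/\kappa-1/2}E_n^{1/2}+\varepsilon_k^{1/\kappa-1/p}E_n^{1/p}\big). \tag{3.2}$$

*Proof.* Put $\psi_j=|u_j|^{p/2}$, $\psi_*=|u_*|^{p/2}$, and
$$\chi=|\psi_n-\psi_*|+\max_{n\le j\le n+k}|\psi_j-\psi_n| .$$
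By (2.2) and (3.1), $\|\psi_l-\psi_j\|^2\le c_p(t_l-t_j)$ for $j<l$.

For $0\le d\le\log_2k$, consider the consecutive intervals of length $2^d$ that start at $n$ and lie in $[n,n+k]$. The squared norms of the increments of $\psi$ over these intervals sum to at most $c_pE_n$. Hence the componentwise maximum of the moduli of these increments has norm at most $\sqrt{c_pE_n}$. Each difference $\psi_j-\psi_n$ is a sum of at most one such increment for each $d$. Therefore
$$\|\chi\|\le L_k\sqrt{c_pE_n},\qquad L_k=\log_2(4k).$$

Take $m=(\psi_*+\chi)^{2/p}$. Then $m\ge|u_j|$ for $n\le j\le n+k$, and
$$m^{1-p/2}=(\psi_*+\chi)^\theta\le|u_*|^{1-p/2}+\chi^\theta .$$
By (2.6), (2.5) and Lemma 3.1,
$$\sigma_i(A;m)\le a_{\lceil i/2\rceil}+C\|\chi\|^\theta a_{\lceil i/2\rceil}^\gamma .$$
The sequence $a_i+C\|\chi\|^\theta a_i^\gamma$ is regular with the same constant $K$. Since $\Delta\le E_n$, Lemma 3.2 and (2.7) give
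$$\rho_{n,k}\le C\Big(\frac{a_k}{k}E_n^{1/2}+L_k^\theta k^{\gamma-1}\Big(\frac{a_k}{k}\Big)^\gamma E_n^{1/p}\Big).$$
The factor $L_k^\theta k^{\gamma-1}$ is bounded because $\gamma<1$. Finally, $a_k/k=\varepsilon_k^{1/\kappa-1/2}$ and $(a_k/k)^\gamma=\varepsilon_k^{1/\kappa-1/p}$. ☐

THEOREM 3.4. *Let $\bar u\in\mathcal M_\kappa(A)$ and $\|y^\delta-A\bar u\|\le\delta$. Let $(a_k)$ be any regular sequence with $a_k\ge s_k(A)$. Then the iterates (2.8) satisfy, for all $k\ge1$,*
$$\|u_k-\bar u\|_p\le C\|\bar u\|_p^{1-p/2}\Big(\delta^{\kappa/2}+\Big(\frac{a_k}{k}\Big)^{\kappa/(2-\kappa)}\Big).$$

*Proof.* The feasible sets in (2.8) decrease with $j$ and contain $\bar u$. Moreover, $\langle f'(u_j),u-u_j\rangle\ge0$ for every $u$ that is feasible at step $j$. Hence (3.1) holds with $t_j=f(u_j)$, $u_*=\bar u$ and $t_*=f(\bar u)$.

Consider the convex combination
$$\hat u=\rho_{n,k}^2\sum_{j=n+1}^{n+k}\|r_j\|^{-2}u_j .$$
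If one of these $r_j$ vanishes, take $\hat u=u_j$ instead. Then $f(\hat u)\le t_{n+k}$. Since $g_j=P_jg_j+r_j$ with $\|P_jg_j\|\le\delta$, and since the $r_j$ are orthogonal, $\|A\hat u-y^\delta\|\le\delta+\rho_{n,k}$. Condition (2.3) now gives
$$E_{n+k}\le f(\bar u)-f(\hat u)\le(2\delta+\rho_{n,k})^\kappa. \tag{3.3}$$

Insert (3.2) with $n=k$ and apply Young's inequality, noting that $\kappa/2<\kappa/p<1$. This yields
$$E_{2k}\le2\delta^\kappa+\frac{E_k}{8K^2}+C_1\varepsilon_k .$$
We have $\varepsilon_k\le4K^2\varepsilon_{2k}$. By (2.4) and Lemma 3.1 with $b_1(A)=\|A\|$, also $E_1\le f(\bar u)\le C_2\varepsilon_1$. Induction therefore gives
$$E_k\le4\delta^\kappa+\Gamma\varepsilon_k \tag{3.4}$$
for all powers of two, with $\Gamma=\max\{C_2,8K^2C_1\}$. Since $E_k$ and $\varepsilon_k$ are nonincreasing, (3.4) holds for all $k$ after multiplying $\Gamma$ by $4K^2$.

It remains to apply (2.2), using $D(\bar u,u_k)\le E_k$ and $\|u_k\|_p\le\|\bar u\|_p$. ☐

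The iteration does not have to be stopped in order to keep this accuracy. There is also a computable criterion that detects when the accuracy has been reached.

COROLLARY 3.5. *Under the assumptions of Theorem 3.4, let $\delta>0$, and let $k_*$ be the first $k\ge1$ with $\rho_{0,k}\le\delta$. Then*
$$\|u_{k_*}-\bar u\|_p\le C\|\bar u\|_p^{1-p/2}\delta^{\kappa/2}.$$
*There is $c>0$ such that $k_*\le2k$ whenever $a_k/k\le c\,\delta^{1-\kappa/2}$.*

*Proof.* The error bound follows from (3.3) and (2.2). If $\varepsilon_k\le\lambda\delta^\kappa$ with $\lambda\le1$, then (3.4) and (3.2) give
$$\rho_{0,2k}\le\rho_{k,k}\le C\lambda^{1/\kappa-1/p}\delta .$$
This is at most $\delta$ when $\lambda$ is small enough. ☐

## 4. Converse results.

We show that no deterministic method improves the order of these bounds. The first step is to hide a sign in the middle of a difference operator.

Let $k\ge0$, $n=4k+2$ and $i_0=2k+1$. Let $F$ and $Y$ be Euclidean spaces of dimensions $n$ and $n+1$, with orthonormal bases $\phi_1,\dots,\phi_n$ and $e_0,\dots,e_n$. Define $M_\pm:F\to Y$ by
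$$M_\pm\phi_i=e_{i-1}-e_i\quad(i\ne i_0),\qquad M_\pm\phi_{i_0}=e_{i_0-1}\mp e_{i_0}.$$
Then $\|M_\pm\|\le2$.

LEMMA 4.1. *Let $e_0$ and $e_n$ be prescribed. Consider any deterministic procedure that makes $k$ evaluations of an unknown map $F\to Y$ or its adjoint. The remaining basis vectors can be chosen so that the procedure receives the same answers from $M_+$ and from $M_-$.*

*Proof.* After $j$ evaluations we fix the basis vectors with indices in
$$I_j=\{i\le2j\}\cup\{i\ge n-2j\},$$
starting with an arbitrary unit vector $\phi_n$.

If the next query is $x\in F$, choose $\phi_{2j+1}$ so that $x$ lies in the span of $\phi_{2j+1}$ and the $\phi_i$ already fixed. If the next query lies in $Y$, choose $e_{2j+1}$ in the same way. Then fix all other basis vectors with indices in $I_{j+1}$ arbitrarily, subject to orthonormality.

Both $M_\pm$ and $M_\pm^*$ shift indices by at most one, so the answer involves only fixed vectors. Since $i_0\notin I_k$, every query is orthogonal to $\phi_{i_0}$ or $e_{i_0}$, respectively. Hence no answer depends on the sign. ☐

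The main task is to embed $M_\pm$ in a problem that satisfies the nonlinear source condition exactly, with data that reveal nothing about the hidden bases. For $w\in\ell_2$ put
$$u^w=U(G^*w),\qquad [z,z']_w=\sum_i|(G^*w)_i|^{q-2}(G^*z)_i(G^*z')_i,\qquad |z|_w=[z,z]_w^{1/2}.$$
Then
$$\langle Gu^w,z\rangle=[w,z]_w,\qquad |z|_w=\big\||u^w|^{1-p/2}G^*z\big\| .$$
Below, $P_V$ and $P_F$ denote the usual orthogonal projections in $\ell_2$.

PROPOSITION 4.2. *Let $k\ge0$, $n=4k+2$, $c_0\ge1$ and $0<s\le c_0$. Put*
$$\eta=(s/n)^{\kappa/(2-\kappa)},\qquad R=n\eta/s=\eta^{2-2/\kappa}.$$
*Let $V$ be a finite-dimensional subspace containing $w$, let $w_1$ be a unit vector, and let $F$ be an $n$-dimensional subspace of $\ell_2$. Assume that $V$, $w_1$ and $F$ are mutually orthogonal for $[\cdot,\cdot]_w$, and that*

*i) $\|w\|\le c_0R$, and $f(u^w)-f(u)\le c_0\|P_VG(u-u^w)\|^\kappa$ for all $u\in\ell_p$;*

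*ii) $|w_1|_w\ge1/c_0$, and $|z|_w\ge s\|z\|$ for all $z\in V\cup F$.*

*Then, with $c>0$ depending only on $p,\kappa,c_0$,*
$$\mathrm{err}_\kappa(G,k,0)\ge c\eta/\|G\| .$$
*The same lower bound holds for $\mathrm{err}_\kappa(G,l,\delta)$, for every $l$, if $\delta\ge\sqrt n\,\eta^{2/\kappa}$.*

*Proof.* Constants depend only on $p,\kappa,c_0$, and not on the bases or the sign. Fix $Y$, $e_0$ and $e_n$, identify $V\times Y$ with a subspace of $\ell_2$, and define
$$B_\pm u=\Big(P_VGu,\ \ M_\pm P_FGu+\frac{s}{\sqrt n}\langle Gu,w_1\rangle e_n\Big),\qquad A_\pm=\frac{B_\pm}{3+c_0}.$$
Then $A_\pm\preceq G$.

*The solutions.* Write the elements of $Z=V+\mathbb Rw_1+F$ as $z=z_V+z_1w_1+z_F$. By ii),
$$|z|_w^2\ge s^2\|z_V\|^2+z_1^2/c_0^2+s^2\|z_F\|^2. \tag{4.1}$$
In particular, the sum is direct. Put
$$x_\pm=\frac{\eta s}{\sqrt n}\Big(\sum_{i\le i_0}\phi_i\pm\sum_{i>i_0}\phi_i\Big),\qquad \Lambda_\pm(z)=\pm\eta z_1+\langle x_\pm,z_F\rangle .$$
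Since $\|x_\pm\|=\eta s$, (4.1) gives $|\Lambda_\pm(z)|\le C\eta|z|_w$.

Consider on $Z$ the function
$$\Psi_\pm(z)=\tfrac1q\|G^*(w+z)\|_q^q-\tfrac1q\|G^*w\|_q^q-[w,z]_w-\Lambda_\pm(z).$$
Convexity of $t\mapsto t^{q/2}$ gives $\Psi_\pm(z)\ge\frac12|z|_w^2-\Lambda_\pm(z)$. Hence $\Psi_\pm$ has a minimizer $z^\pm$. Comparing with $\Psi_\pm(0)=0$, we obtain
$$|z^\pm|_w\le C\eta,\qquad \Lambda_\pm(z^\pm)\le C\eta^2. \tag{4.2}$$

Let $u_\pm=U(G^*(w+z^\pm))$. The optimality condition for $z^\pm$ reads
$$\langle G(u_\pm-u^w),z\rangle=\Lambda_\pm(z),\qquad z\in Z. \tag{4.3}$$
By the orthogonality assumption, $Gu^w$ is orthogonal to $w_1$ and to $F$. Therefore
$$P_VGu_\pm=P_VGu^w,\qquad \langle Gu_\pm,w_1\rangle=\pm\eta,\qquad P_FGu_\pm=x_\pm. \tag{4.4}$$
The sum defining $M_\pm x_\pm$ telescopes to $\eta sn^{-1/2}(e_0\mp e_n)$. Thus
$$B_\pm u_\pm=\big(P_VGu^w,\ \eta sn^{-1/2}e_0\big). \tag{4.5}$$
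These data depend neither on the sign nor on the hidden basis vectors.

*The source condition.* For $\zeta\in V$ and $v=\sum v_ie_i$,
$$B_\pm^*(\zeta,v)=G^*\big(\zeta+M_\pm^*v+sn^{-1/2}v_nw_1\big).$$
Take $\zeta=w+z^\pm_V$ and $v_n=\sqrt n\,z_1^\pm/s$. Solve the bidiagonal system $M_\pm^*v=z_F^\pm$ successively for $v_{n-1},\dots,v_0$. By (4.1) and (4.2),
$$|v_i|\le|v_n|+\sqrt n\,\|z^\pm_F\|\le C\sqrt n\,\eta/s .$$
Hence $f'(u_\pm)=B_\pm^*(\zeta,v)$ with $\|(\zeta,v)\|\le CR$. For any $u$ and $t=\|B_\pm(u-u_\pm)\|$, convexity gives
$$f(u_\pm)-f(u)\le CRt. \tag{4.6}$$

On the other hand, convexity, (4.3) and (4.2) give
$$f(u_\pm)-f(u^w)\le\Lambda_\pm(w+z^\pm)=\Lambda_\pm(z^\pm)\le C\eta^2 .$$
Together with i) and (4.4), this yields
$$f(u_\pm)-f(u)\le C\eta^2+c_0t^\kappa. \tag{4.7}$$
Use (4.6) for $t\le\eta^{2/\kappa}$ and (4.7) otherwise. In both cases $f(u_\pm)-f(u)\le Ct^\kappa$. By i), $u^w$ satisfies the corresponding inequality as well. Hence there is a constant $c_1\in(0,1]$ with
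$$c_1u_\pm\in\mathcal M_\kappa(A_\pm),\qquad c_1u^w\in\mathcal M_\kappa(A_\pm).$$

*Conclusion.* Run a method with $k$ evaluations on the exact data $c_1A_\pm u_\pm$, which by (4.5) can be fixed in advance. Each evaluation of $A_\pm$ or $A_\pm^*$ amounts to one evaluation of $M_\pm$ or $M_\pm^*$. By Lemma 4.1, there are bases for which the output is the same for both signs. But $\|u_+-u_-\|_p\ge2\eta/\|G\|$ by (4.4). This proves the first claim.

For the second claim, note that
$$\|B_+(u_+-u^w)\|=\eta s/\sqrt n=\sqrt n\,\eta^{2/\kappa},\qquad \|u_+-u^w\|_p\ge\eta/\|G\| .$$
If $\delta\ge\sqrt n\,\eta^{2/\kappa}$, then the same data are admissible for $c_1u_+$ and $c_1u^w$, with the same operator $A_+$. ☐

The hypotheses of Proposition 4.2 remain valid when $s$ is decreased. If they hold for $k=0$, we may therefore choose $\eta^{2/\kappa}$ as a small fixed multiple of $\delta$. This gives a constant $c>0$ with
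$$\mathrm{err}_\kappa(G,l,\delta)\ge c\,\delta^{\kappa/2}\qquad\text{for all } l\text{ and } 0\le\delta\le1. \tag{4.8}$$

We can now prove the main result.

THEOREM 4.3. *Let $\kappa=1$, and let $G:\ell_p\to\ell_2$ be a bounded operator for which $(s_k(G))$ is regular. Then*
$$\mathrm{err}_1(G,k,\delta)\asymp\sqrt\delta+\frac{s_k(G)}{k},\qquad k\ge1,\quad 0\le\delta\le1,$$
*with constants depending only on $p$ and $G$. The iteration (2.8) attains this order.*

*Proof.* The upper bound follows from Theorem 3.4 with $a_k=s_k(G)$ and from (2.4).

For the lower bound, let $k\ge0$, $n=4k+2$ and $N=n+2$. Write $s_i=s_i(G)$ and $\sigma_i(w)=\sigma_i(G;u^w)$, so that $s_i=\sup_{\|w\|\le1}\sigma_i(w)$. Choose $w'$ and $w''$ in the unit ball with
$$\sigma_{2N-1}(w')\ge s_{2N}/2,\qquad \sigma_3(w'')\ge s_3/2 .$$

Consider the three vectors $w'-w''$, $w'$ and $w'+w''$. For any two of them, say $x$ and $x'$, both $|G^*w'|$ and $|G^*w''|$ are at most $|G^*x|+|G^*x'|$. Hence (2.6) gives
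$$\sigma_{2N-1}(w')\le2^{q/2}\max\{\sigma_N(x),\sigma_N(x')\},\qquad \sigma_3(w'')\le2^{q/2}\max\{\sigma_2(x),\sigma_2(x')\}.$$
Since $q>2$, each of the inequalities
$$\sigma_N(w)>2^{-q}s_{2N},\qquad \sigma_2(w)>2^{-q}s_3$$
fails for at most one of the three vectors. So one of them, $w$, satisfies both.

We have $\|w\|\le2$. By (2.5), $\sigma_2(w)\le\|G\|\,\|G^*w\|_q^{q/2-1}$. Hence $|w|_w^2=\|G^*w\|_q^q$ is bounded below by a positive constant that does not depend on $k$.

Take $V=\mathbb Rw$. Condition i) of Proposition 4.2 holds by convexity, since $R=1$. There is a plane on which $|z|_w\ge2^{-q}s_3\|z\|$; choose in it a unit vector $w_1$ with $[w,w_1]_w=0$. There is an $N$-dimensional subspace on which $|z|_w\ge2^{-q}s_{2N}\|z\|$; choose in it an $n$-dimensional subspace $F$ that is orthogonal to $w$ and $w_1$ for $[\cdot,\cdot]_w$.

Then ii) holds with $s=c\,s_{2N}$, where $c$ and $c_0$ do not depend on $k$. By Proposition 4.2 and regularity,
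$$\mathrm{err}_1(G,k,\delta)\ge\mathrm{err}_1(G,k,0)\ge c\,s_{8k+8}/(4k+2)\ge c'\,s_k/k\qquad(k\ge1).$$
Together with (4.8), this completes the proof. ☐

## 5. Interpretation of the numbers $s_k$.

We first consider operators with a given degree of smoothing. Let $G_\nu=\mathrm{diag}(i^{-\nu})$, $\nu\ge0$. Then $A\preceq G_0$ means that $A$ has norm at most one on $\ell_2$. For this scale we obtain the exact order for every $\kappa$.

THEOREM 5.1. *Let $\nu\ge0$, $0<\kappa\le1$, and*
$$\tau=\frac{2}{2-\kappa}+\frac{p}{p-\kappa}\Big(\nu+\frac1p-\frac12\Big).$$
*Then, with constants depending only on $p,\kappa,\nu$,*
$$\mathrm{err}_\kappa(G_\nu,k,\delta)\asymp\big(\delta+k^{-\tau}\big)^{\kappa/2},\qquad k\ge1,\quad0\le\delta\le1.$$
*Thus a number of evaluations of order $\delta^{-1/\tau}$ is necessary and sufficient for the rate $O(\delta^{\kappa/2})$.*

*Proof.* Put $\beta=(\nu+1/p-1/2)/\gamma$. Then $(1+\beta)\kappa/(2-\kappa)=\kappa\tau/2$.

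*Upper bound.* Let $u\in\mathcal M_\kappa(G_\nu)$, and let $\lambda$ be the $k$th largest of the numbers $|u_i|$, $i>k$. Move the $k$ largest of these entries towards zero by $\lambda$. This lowers $f$ by at least $k\lambda^p/p$, so (2.3) gives
$$k\lambda^p\le p\,(k^{1/2-\nu}\lambda)^\kappa .$$
All but $2k-1$ entries of the diagonal operator $G_\nu\,\mathrm{diag}(|u|^{1-p/2})$ are at most $k^{-\nu}\lambda^{1-p/2}$. By the last inequality, this number is at most $Ck^{-\beta}$. Hence $s_k(G_\nu)\le Ck^{-\beta}$, and Theorem 3.4 applies.

*Lower bound.* Let $n=4k+2$ and $I=\{3,\dots,n+3\}$. Let $G\preceq G_\nu$ be diagonal, with entries $2^{-\nu}$ at $i=1,2$, entries $(n+3)^{-\nu}$ on $I$, and zeros elsewhere. It suffices to bound $\mathrm{err}_\kappa(G,k,\delta)$ from below. Put
$$b=(n+3)^{-\nu}(n+1)^{1/q-1/2}\le1,\qquad R'=b^{-(1-\kappa)/(1-\kappa/p)}\ge 1,$$
$$w'=R'(n+1)^{-1/2}\mathbf 1_I,\qquad w''=(1,1,0,\dots),\qquad w=w'+w''.$$
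Then $\|w'\|=R'$ and $\|G^*w'\|_q=R'b$.

On the first two coordinates, $[\cdot,\cdot]_w$ is $2^{-\nu q}$ times the usual scalar product. On $I$ the factor is $R'^{\,q-2}b^q=b^{2/\gamma}$. Take $V=\operatorname{span}\{w',w''\}$ and $w_1=(1,-1,0,\dots)/\sqrt2$, and let $F$ consist of the vectors supported in $I$ with sum zero. These are mutually orthogonal for $[\cdot,\cdot]_w$. Condition ii) of Proposition 4.2 holds with
$$s=2^{-\nu q/2}b^{1/\gamma}\asymp n^{-\beta}.$$

We have $R=(n/s)^{(2-2\kappa)/(2-\kappa)}\ge R'$, so $\|w\|\le3R$. Let $t=\|P_VG(u-u^w)\|$. Treating the two blocks separately, as in Lemma 3.1, gives
$$f(u^w)-f(u)\le\min\{(R'b)^q,R't\}+\min\{2,\sqrt2\,t\}\le3t^\kappa .$$
So i) holds, with $c_0=\max\{3,2^{\nu q/2}\}$. Since $\eta\asymp n^{-\kappa\tau/2}$, Proposition 4.2 and (4.8) give the lower bound. ☐

For $\kappa=1$ this is (1.3). Formally setting $p=2$ recovers the classical exponents for conjugate gradients.

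We next consider the situation of [18, Section 5], in which $A$ is only known to act on a larger sequence space.

THEOREM 5.2. *Let $\kappa=1$, $p\le r\le2$, $t=r/(r-1)$, and*
$$\mu=\min\Big\{\frac{q-t}{2},\ \frac{q-2}{t}\Big\}.$$
*Over all operators with $\|A\|_{\ell_r\to\ell_2}\le1$ and all $\bar u\in\mathcal M_1(A)$, the smallest worst-case error of a method with $k$ evaluations has the order $\sqrt\delta+k^{-1-\mu/2}$, for $k\ge 1$ and $0\le\delta\le1$. Thus the optimal cost of the rate $O(\sqrt\delta)$ has the order $\delta^{-1/(2+\mu)}$.*

*Proof.* We have $2\le t\le q$, and $\mu=(q-t)/2$ if $q\le t+2$, while $\mu=(q-2)/t$ otherwise.

*Upper bound.* Let $\xi=A^*v$ with $\|v\|\le1$. Then $\|\xi\|_t\le1$, and the columns of $A$ have norm at most one. We estimate the singular values of $T=A\,\mathrm{diag}(|\xi|^{q/2-1})$.

Suppose that $q\le t+2$. The columns of $T$ with $|\xi_i|>k^{-1/2}$ form an operator whose squared Hilbert–Schmidt norm is at most $k^{(t+2-q)/2}$. Its $k$th singular value is therefore at most $k^{-(q-t)/4}$. For the other columns and $\|z\|\le1$, Hölder's inequality gives
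$$\sum_{|\xi_i|\le k^{-1/2}}|\xi_i|^{q-2}(A^*z)_i^2\le k^{-(q-t)/2}\sum_i|\xi_i|^{t-2}(A^*z)_i^2\le k^{-(q-t)/2}.$$
Hence $\sigma_k(T)\le2k^{-\mu/2}$.

Suppose that $q>t+2$. Fewer than $k$ entries of $|\xi|$ exceed $k^{-1/t}$. The remaining columns of $T$ have squared Hilbert–Schmidt norm at most $k^{-(q-2-t)/t}$. Hence $\sigma_{2k-1}(T)\le k^{-\mu/2}$.

In both cases $s_k(A)\le Ck^{-\mu/2}$, and Theorem 3.4 applies.

*Lower bound.* It suffices to find finite matrices $G^{(k)}$ with
$$\|G^{(k)}\|_{\ell_r\to\ell_2}\le1,\qquad s_k(G^{(k)})\ge ck^{-\mu/2}.$$
Indeed, since $r\le2$, their direct sum $G$ over $k=1,2,4,\dots$ has norm at most one. It satisfies $s_k(G)\asymp k^{-\mu/2}$, so Theorem 4.3 applies.

For $q\le t+2$ we use the following result of Figiel, Lindenstrauss and Milman [4]. For $2\le t<\infty$ and every $k$, there are $N\le C_tk^{t/2}$ and a linear map $S:\ell_2^k\to\ell_t^N$ with $\frac12\|z\|\le\|Sz\|_t\le\|z\|$. For $G^{(k)}=S^*$ we get $b_k(G^{(k)})\ge\frac12N^{1/q-1/t}$. Lemma 3.1, in which now $2/\gamma=q$, gives $s_k(G^{(k)})^2\ge ck^{-(q-t)/2}$.

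For $q>t+2$ take $G^{(k)}u=\frac12\big(u,\ k^{-1/t}\sum_iu_i\big)$ on $\mathbb R^k$. The source element $v=(0,1)$ gives $\xi=\frac12k^{-1/t}(1,\dots,1)$. Hence $s_k(G^{(k)})\ge ck^{-(q-2)/(2t)}$. ☐

REMARK 5.3. The exponent $\mu$ vanishes only for $r=p$. Within this scale, the bound $\delta^{-1/2}$ is therefore optimal exactly in the case in which, by [18, Remark 5.2], the mapping properties of $A$ give no additional decay of the solution.

## 6. Minimization of the Tikhonov functional.

The same estimates apply to the computation of the Tikhonov minimizer $u_\alpha^\delta$. Keep (2.9), and replace (2.8) by
$$u_j=\operatorname{argmin}J_j,\qquad J_j(u)=f(u)+\frac1{2\alpha}\|P_j(Au-y^\delta)\|^2. \tag{6.1}$$
Then $u_\alpha^\delta$ minimizes the functional $J_*$ obtained with $P_*=I$.

THEOREM 6.1. *Let $\kappa=1$, $\bar u\in\mathcal M_1(A)$, and $\|y^\delta-A\bar u\|\le\delta\le\alpha\le1$. Let $(a_k)$ be regular with $a_k\ge s_k(A)$. There is $C\ge1$, depending only on $p$, $K$ and $a_1$, such that the iterates (6.1) satisfy*
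$$\|u_{lk}-u_\alpha^\delta\|_p^2\le C\Big(\frac{a_k}{k}\Big)^2\Big(\frac{Ca_k}{k\sqrt\alpha}\Big)^{l-1},\qquad k,l\ge1 .$$

*Proof.* Put $u_*=u_\alpha^\delta$, $g_*=Au_*-y^\delta$ and $v_*=-g_*/\alpha$, so that $f'(u_*)=A^*v_*$. From $J_*(u_*)\le J_*(\bar u)$ and (2.3) we obtain
$$\|g_*\|^2-\delta^2\le2\alpha(\|g_*\|+\delta).$$
Hence $\|v_*\|\le3$ and $\sigma_k(A;u_*)\le3^{q/2-1}a_k$.

Let $t_j=\min J_j$ and $t_*=\min J_*$. Since $J_j(u)-t_j\ge D(u,u_j)$ for all $u$,
$$t_l-t_j\ge D(u_l,u_j)+\frac1{2\alpha}\|(P_l-P_j)g_l\|^2\qquad\text{for } l>j\text{ and for }l=* .$$
Thus (3.1) holds, and $\|(I-P_n)v_*\|^2\le2E_n/\alpha$. Proposition 3.3 gives (3.2) with $\varepsilon_k=(a_k/k)^2$.

By convexity,
$$f(u_j)\ge f(u_*)+\langle v_*,g_j-g_*\rangle,\qquad \frac{\|P_jg_j\|^2}{2\alpha}\ge\frac{\|g_*\|^2}{2\alpha}-\langle v_*,P_jg_j-g_*\rangle .$$
Adding these inequalities yields $E_j\le|\langle v_*,r_j\rangle|$. For $n<j\le n+k$ we have $E_{n+k}\le E_j$ and $r_j\perp W_n$. Bessel's inequality therefore gives
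$$E_{n+k}\le\rho_{n,k}\|(I-P_n)v_*\|\le\rho_{n,k}\min\big\{3,\sqrt{2E_n/\alpha}\big\}. \tag{6.2}$$

We have $E_1\le t_*\le f(\bar u)+\delta/2\le C$. The first bound in (6.2) and the induction in the proof of Theorem 3.4 now give $E_k\le C\varepsilon_k$. For $n\ge k$, (3.2) then reduces to $\rho_{n,k}\le C\sqrt{\varepsilon_kE_n}$. The second bound in (6.2) gives
$$E_{n+k}\le C\sqrt{\varepsilon_k/\alpha}\;E_n,\qquad n\ge k .$$
Iterate this inequality and apply (2.2), noting that $f(u_j)$ and $f(u_*)$ are at most $t_*\le C$. ☐

Let $k_\alpha$ be the least $k$ with $a_k/k\le\sqrt\alpha/(2C)$. Then $\|u_{lk_\alpha}-u_\alpha^\delta\|_p^2\le2^{-l}\alpha$. By [18, Corollary 3.5], the two rates of that paper are realized as follows.

- Under (SC), with $\alpha=\delta$, the rate $O(\delta^{1/2})$ is reached after $k_\alpha$ steps. This has the optimal order in the settings of Theorems 4.3, 5.1 (with $\kappa=1$) and 5.2.
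- Under (SC I), with $\alpha=\delta^{2/(p+1)}$, the rate $O(\delta^{p/(p+1)})$ is reached after $O(k_\alpha\log(1/\delta))$ steps. We do not claim that this second bound is optimal.

## 7. Application to convolution data.

The example in [18, Section 7] is a periodic convolution whose kernel has Fourier coefficients of order $k^{-2}$. In the trigonometric basis, this operator is dominated by a multiple of $G_2$. The same holds if the convolution is observed only on a measurable subset of the period, in which case the matrix is in general no longer block diagonal.

For $p=1.1$, the value used in most of the experiments there, we have $q=11$, and (1.3) gives $\tau=57/2$. Under (SC), each of the iterations (2.8) and (6.1) therefore reaches the accuracy $O(\sqrt\delta)$ with
$$O(\delta^{-2/57})$$
applications of the operator and its adjoint. The general bound for accelerated gradient methods is $O(\delta^{-1/2})$. The bound for conjugate gradients with the quadratic penalty, under its own source condition, is $O(\delta^{-1/6})$. These comparisons are asymptotic: our constants depend on $p$, and no uniformity as $p\to1$ is asserted.
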